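# Percolated Maximum Flow for Analyzing Leakages in Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettai and Laud bound the leakage of a workflow by a maximum flow $F$, computed from the capacities $q_v$ of its components and wires. We also use their contraction coefficients $\eta_v$. Keep each $v$ with probability $\eta_v$, give it capacity $q_v/\eta_v$, and let $\Phi\le F$ be the expected maximum flow. For workflows with finite value sets, we prove a bound that contains both the maximum-flow bound and the leakage bound from Polyanskiy and Wu's percolation theorem, and can be exponentially smaller than both. It shows that the worst-case leakage of a single run is $(1\pm O(\rho))\Phi$, provided that all ratios $q_v/\eta_v$ exceed a threshold polynomial in the size of the workflow, $1/\rho$ and $\max_v\log(1/\eta_v)$. When contraction comes from pure differential privacy and capacities come from data sizes, we also prove a bound without any error term, in which flow may use arcs in both directions.

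## 1 Introduction

A task in a business process can protect its input in two ways. It can limit how much information passes through it, and it can destroy a fraction of whatever information reaches it. An analysis of the whole process should account for both effects.

As an example, consider a service that forwards a large customer file to an auditor in one run out of a thousand. In every run, the auditor publishes a report of at most 100 bits. Each task on its own can carry at least 100 bits per run, so the maximum-flow analysis of Pettai and Laud [13] reports 100 bits. The actual leakage is about a tenth of a bit. Here the explanation is simple, because we can condition on whether the file was forwarded. A general noisy task has no such event to condition on.

We show that, up to explicit losses, general tasks can nevertheless be analyzed as if they failed at random. Moreover, the cut used in the analysis may be chosen after seeing all the failures. For workflows with finite value sets, we obtain three results.

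- Theorem 1 bounds the leakage by the expected cost of such a cut, plus a multiple of the entropy of the choice. The survival probabilities are increased by a factor $1+\gamma$. The main theorem of [13] is a special case.
- Theorem 2 removes both losses for pure differential privacy and size-based capacities, at the price of ignoring the directions of arcs. In series-parallel workflows this costs nothing.
- Theorem 3 shows that $\Phi$ is the worst-case leakage of one run, up to a factor $1\pm O(\rho)$, when the ratios $q_v/\eta_v$ are polynomially large.

Sect. 2 discusses earlier work. Sects. 3 and 4 describe workflows and the inputs to the analysis. Sect. 5 studies a single component, and Sect. 6 proves the bounds for whole workflows. We prove completeness in Sect. 7, give examples in Sect. 8, and conclude in Sect. 9.

## 2 Related Work

Pettai and Laud [13] convert differential privacy to mutual information, following [4], and prove $I(S;T)\le F$. Their completeness theorem uses many parallel runs, with encoders and decoders inserted around the components. It leaves open how much one run can leak.

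The closest work is by Polyanskiy and Wu [14], who build on Evans and Schulman [5]. Their Theorem 5 bounds the contraction coefficient of a network by a percolation probability. Their Theorem 11 is a nonlinear recursion, which can use capacities too. It yields a bound $G\le F$, recalled in Sect. 6.2, which is the best general bound we know from earlier work. This recursion decides whether to cut a vertex before seeing the failures upstream of it. Our contribution is to remove that restriction.

Makur and Singh [11] prove a percolation bound for Doeblin coefficients. Ling and Scarlett [10] use maximum flow for error exponents, and Yang and Wang [15] improve the cut bound for line networks.

Our proofs borrow several ideas. We remove vertices in reverse order as in [5,14], and Lemma 1 is a dual form of the comparison with erasure channels in [14]. The soft minimum is the usual potential in prediction with expert advice [3]. The reduction to two points in Lemma 3 is the argument used in [12]. The lower bound uses random linear network coding [7], analyzed along flow paths as in [8].

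## 3 Workflows

A *workflow* is an acyclic system of components connected by wires. Each component maps its inputs to its outputs using independent randomness. All value sets are finite. As in [13], $S$ is the tuple of sensitive global inputs, the other global inputs are constant, and the adversary reads a set $T$ of wires. Information is measured in nats unless stated otherwise.

The wires unreachable from $S$ are jointly independent of $S$, so conditioning on them can only increase $I(S;T)$. We fix their values and keep only the components and wires on paths from $S$ to $T$. Our bounds will not depend on the fixed values. We assume that such a path exists, since otherwise nothing leaks.

Regard the remaining components and wires as vertices $1,\dots,m$, in topological order. Add a vertex $0$ as the parent of the sensitive input wires. Vertex $v$ carries a value $X_v\in\mathcal X_v$, where $X_0=S$ and a component carries the tuple of its remaining outputs. For $v\ge1$, the value $X_v$ is drawn from a channel $W_v$ applied to the values $X_{\mathrm{pa}(v)}$ of its parents. The leakage is $I(S;T)=I(S;X_T)$.

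For a channel $W$, we write $W_x$ for the output distribution on input $x$, and call it a *row*. The expectation of a function $f$ under a distribution $P$ is written $Pf$.

The sensitivity declarations of [13] give guarantees only for inputs that can occur. We therefore replace each row whose input has probability zero by a row whose input has positive probability. This does not change the run.

## 4 Inputs to the Analysis

**Definition 1.** A *declaration* for vertex $v\ge1$ is a pair $q_v\in(0,\infty)$, $\eta_v\in(0,1]$ such that $W_v$ has capacity at most $q_v$, and
$$D(\mu W_v\|\lambda W_v)\le\eta_vD(\mu\|\lambda)$$
for all input distributions $\mu,\lambda$. Here $D$ is the Kullback–Leibler divergence. Put
$$c_v=q_v/\eta_v,\qquad c_*=\min_vc_v,\qquad \eta_*=\min_v\eta_v.$$

The value $\eta_v=1$ is always valid, and we use it for wires. The capacity of a wire is the logarithm of its number of values. Other declarations come from known results.

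**Differential Privacy.** If all pairs of rows satisfy $(\varepsilon,\delta)$-differential privacy, we may take
$$\eta_v=\delta+(1-\delta)\tanh^2(\varepsilon/2).$$
Indeed, it suffices to consider two rows [12]. They are a postprocessing of the channel that reveals its input with probability $\delta$ and otherwise uses randomized response [9]. Randomized response has coefficient $\tanh^2(\varepsilon/2)$ [1]. For $\delta=0$ this bound is in [2], and we may also take $q_v=\varepsilon\tanh(\varepsilon/2)$ [4,13].

**Data Size.** We may always take $q_v=\eta_v\ln|\mathcal X_v|$. Capacity is attained on at most $|\mathcal X_v|$ inputs [6, Sect. 4.5], and the mutual information is at most $\eta_v$ times the input entropy.

We use two more standard facts. A channel of capacity at most $q$ has a mixture of rows $Q$ with $D(W_x\|Q)\le q$ for every $x$ [6, Sect. 4.5]. Also, for any distributions $P,Q$ and positive $f$,
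$$P\ln f\le D(P\|Q)+\ln Qf\le D(P\|Q)+Qf-1.\tag{1}$$

**Definition 2.** The *flow network* has an arc $v^{\rm in}\to v^{\rm out}$ for each $v\ge1$. It has arcs of infinite capacity from $u^{\rm out}$ to $v^{\rm in}$ for $u\in\mathrm{pa}(v)$, and from $v^{\rm out}$ to the sink for $v\in T$. Its source is $0^{\rm out}$.

Let $F$ be the maximum flow when the arc of $v$ has capacity $q_v$. For $\omega\in\{0,1\}^m$, call $v$ *open* if $\omega_v=1$ and *closed* otherwise. Let $\mathrm{flow}(\omega)$ be the maximum flow with capacities $\omega_vc_v$. For independent $\omega_v\sim\mathrm{Ber}(\eta_v)$, put
$$\Phi=\mathbb E\,\mathrm{flow}(\omega),\qquad r=\Pr[\mathrm{flow}(\omega)>0].$$

Thus $F$ is the bound of [13]. A minimum cut for $F$ has expected capacity $F$ in the random network, so $\Phi\le F$.

Let $d\ge1$ bound the number of vertices with $\eta_v<1$ on any path. Then $r\ge\eta_*^d$.

## 5 Information Flow Through a Component

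Fix a channel $W$ with declaration $(q,\eta)$, where $\eta<1$, and let $Q$ be the mixture of rows from Sect. 4. Put
$$\ell(y)=y-1-\ln y,\qquad \ell_+(y)=\ell(\max\{y,1\}),\qquad \ell_-(y)=\ell(\min\{y,1\}).$$

We first assign to each function of the output a number that does not depend on the input. It will serve as the value of the function when the component is closed.

**Lemma 1.** For every positive function $f$ of the output, there is $f^\circ>0$ such that, for all inputs $x$, all $t>0$ and both signs,
$$W_x\ell_\pm(f/t)\ge(1-\eta)\,\ell_\pm(f^\circ/t).\tag{2}$$

*Proof.* Each condition with sign $+$ restricts $f^\circ$ to an interval $(0,\beta]$, and each condition with sign $-$ to an interval $[\alpha,\infty)$, where $0<\alpha,\beta<\infty$. It suffices to show that no $y$ violates a condition of each sign.

Suppose $y$ violates the $+$ condition for $(x,t)$ and the $-$ condition for $(x',t')$. Then $t<y<t'$. Let $\bar f$ be $f$ clipped to $[t,t']$. We have
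$$W_x\ell(\bar f/t)<(1-\eta)\ell(y/t),\qquad W_{x'}\ell(\bar f/t')<(1-\eta)\ell(y/t').$$

Choose $a\in(0,1)$ such that $\lambda=(ay/t,(1-a)y/t')$ is a probability vector, and put $\mu=(a,1-a)$. Use these as weights on the rows $W_x,W_{x'}$. Averaging the two inequalities with weights $\mu$ gives
$$(\lambda W)(\bar f/y)-1-(\mu W)\ln(\bar f/y)+D(\mu\|\lambda)<(1-\eta)D(\mu\|\lambda).$$
By (1), the left side is at least $D(\mu\|\lambda)-D(\mu W\|\lambda W)$. This contradicts the declaration. □

Fix one choice of $f^\circ$ for each $f$. If $f$ is constant, taking $t=f$ shows that $f^\circ=f$.

We extend probability spaces by an independent uniform variable, so that events of every probability exist. We write $\mathbb E[Y;B]=\mathbb E[Y1_B]$ and $g_+=\max\{g,0\}$.

**Definition 3.** Let $A=2+2\ln(1/\eta)$. A random variable $Y$ with finitely many values is *dominated by* $g\in\mathbb R$ if

- (a) $\mathbb EY\le\eta g$;
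- (b) $\mathbb E[Y;B]\le\eta(g_++A)$ for every event $B$ of probability $\eta$;
- (c) $\mathbb E[Y;B^c]\le\eta A$ for some event $B$ of probability $\eta$.

**Lemma 2.** Let $f,w$ be positive functions of an output drawn from $W_x$, and put $J=\ln(w/W_xw)$. Then $W_xf>(1-\eta)f^\circ$. Moreover:

1. $\ln(f/f^\circ)+J$ is dominated by the number $g$ defined by $W_xf/f^\circ=1-\eta+\eta e^g$.
2. $\ln(f/Qf)+J$ is dominated by $q/\eta$.

*Proof.* Rescale so that $f^\circ=1$. We first leave out $J$.

Adding the two inequalities (2) gives
$$\mathbb E\ln f\le\frac{\mathbb Ef-(1-\eta)}t-\eta+\eta\ln t.$$
Letting $t\to0$ shows that $\mathbb Ef>1-\eta$. Taking $t=e^g$ gives $\mathbb E\ln f\le\eta g$. Since $\mathbb Ef\le e^{g_+}$, Jensen's inequality gives
$$\mathbb E[\ln f;B]\le\eta\bigl(g_++\ln(1/\eta)\bigr)$$
whenever $\Pr B=\eta$.

For (c), choose $B$ of probability $\eta$ and $t>0$ such that $f\ge t$ on $B$ and $f\le t$ outside $B$. We claim that
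$$\mathbb E[\ln f;B^c]\le\eta\ln(1/\eta).\tag{3}$$
This is clear if $t\le1$. Otherwise apply the $-$ condition at $t'=t/\eta$. On $B$ we have $\ell_-(f/t')\le\ell(\eta)$, so
$$\mathbb E[\ln f;B^c]\le\mathbb E[f-1;B^c]/t'+\eta\ell(\eta)\le\eta(1-\eta)+\eta\ell(\eta).$$
The right side equals $\eta\ln(1/\eta)$.

Now let $Y=\ln(f/Qf)$. By (1), $\mathbb EY\le q$. Applying (1) to $1+\eta f/Qf$ gives, for every event $B$,
$$\mathbb E[Y+\ln\eta;B]\le\mathbb E\ln(1+\eta f/Qf)\le q+\eta.$$
Since $Q$ is a mixture of rows, $Qf\ge1-\eta$. Hence replacing $\ln f$ by $Y$ adds at most $-(1-\eta)\ln(1-\eta)\le\eta$ to the left side of (3).

We have proved both statements without $J$, with $A/2$ in place of $A$. Finally, $\mathbb Ee^J=1$. For every $B$ of probability $\eta$, Jensen's inequality gives
$$\mathbb EJ\le0,\qquad\mathbb E[J;B]\le\eta\ln(1/\eta),\qquad\mathbb E[J;B^c]\le\eta.$$
Adding these bounds finishes the proof. □

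We will follow many possible cuts at once. For a probability vector $\pi$ and $\theta>0$, define the *soft minimum*
$$\mathrm{sm}_\pi(y)=-\frac1\theta\ln\sum_k\pi_ke^{-\theta y_k}.$$
It is concave and increasing. With $\psi(y)=(1-e^{-\theta y})/\theta$, it satisfies
$$\sum_k\pi_k\psi(y_k)\le\mathrm{sm}_\pi(y)\le\sum_k\pi_ky_k.\tag{4}$$
For the probability vector $\pi'_k\propto\pi_ke^{-\theta h_k}$, we also have
$$\mathrm{sm}_\pi(y)=\mathrm{sm}_\pi(h)+\mathrm{sm}_{\pi'}(y-h).\tag{5}$$

**Lemma 3.** Let $0<\gamma\le1$ and $0<\theta\le\gamma/(4\ln\frac9{\gamma\eta})$. Suppose that finitely many variables $Y_k$, with any joint distribution, are dominated by numbers $g_k$. Put
$$\hat g_k=\ln\frac{e^{g_k}+\gamma}{1+\gamma}.$$
Then, for every $\pi$,
$$\mathbb E\,\mathrm{sm}_\pi(Y)\le(1+\gamma)\eta\;\mathrm{sm}_\pi(\hat g).$$

*Proof.* Note that $\theta\le\gamma/8$. Put $h_k=(g_k-2)_+$ and $A'=\ln(2/\gamma)$. We first prove two scalar inequalities, omitting the index:
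$$(1+\gamma)\psi(\hat g-h)\ge g-h,\qquad(1+\gamma)\psi(\hat g-h)\ge-4A'.\tag{6}$$
The second follows from $\hat g-h\ge-A'$ and $\theta A'\le1$.

For the first, suppose $g>2$. Then $\hat g-h\ge2-\ln(1+\gamma)$. Since $\psi(y)\ge y-2\theta$ on $[0,2]$, the left side is at least
$$(1+\gamma)\bigl(2-\ln(1+\gamma)-2\theta\bigr)\ge2+\gamma\bigl(2-2\ln2-\tfrac12\bigr)\ge2=g-h.$$

If $g\le2$, put $a=e^g$ and $\hat a=(a+\gamma)/(1+\gamma)$. The function $(1+\gamma)\psi(\ln\hat a)-\ln a$ vanishes at $a=1$, and its derivative has the sign of $a-\hat a^{1+\theta}$. The latter expression is concave in $a$ and vanishes at $1$. It is positive at $a=e^2$, because there
$$\ln(a/\hat a)\ge\gamma(\ln2-e^{-2})>2\theta\ge\theta\ln\hat a.$$
So the derivative is nonpositive on $(0,1]$ and nonnegative on $[1,e^2]$. This proves (6).

The left side of the lemma is convex in $\pi$. Fixing the right side imposes one linear constraint on the simplex, and every vertex of the resulting polytope has at most two nonzero coordinates. We may therefore assume that there are two indices.

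Let $\bar h=\mathrm{sm}_\pi(h)\ge0$ and $\pi'_k=\pi_ke^{\theta(\bar h-h_k)}$. Put $\kappa_k=\min\{\pi_k,\pi'_k\}$, and number the indices so that
$$\pi=\kappa+(\tau,0),\qquad\pi'=\kappa+(0,\tau).$$
Since $\kappa\ge e^{-\theta\bar h}\pi'$, we have $\tau\le\theta\bar h$.

Let $B$ be the event given by (c) for $Y_1$. By (4) and (5), we can bound $\mathrm{sm}_\pi(Y)$ by $\sum_k\pi_kY_k$ outside $B$, and by $\bar h+\sum_k\pi'_k(Y_k-h_k)$ on $B$. Using (a), (b) and (c),
$$\begin{aligned}
\mathbb E\,\mathrm{sm}_\pi(Y)&\le\eta\bar h+\sum_k\kappa_k(\mathbb EY_k-\eta h_k)+\tau\mathbb E[Y_1;B^c]+\tau\mathbb E[Y_2-h_2;B]\\
&\le\eta\Bigl(\bar h+\sum_k\kappa_k(g_k-h_k)+\tau(2A+2)\Bigr).
\end{aligned}$$
On the other hand, (4), (5) and (6) give
$$(1+\gamma)\,\mathrm{sm}_\pi(\hat g)\ge(1+\gamma)\bar h+\sum_k\kappa_k(g_k-h_k)-4A'\tau.$$
The claim follows because
$$\tau(2A+2+4A')\le\theta\bar h\cdot4\ln\frac9{\gamma\eta}\le\gamma\bar h.\qquad\square$$

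## 6 Analysis

### 6.1 Choosing a Cut After the Failures

**Definition 4.** A *strategy* $\sigma$ decides, for each $v\ge1$, whether to *cut* $v$, as a function of $\omega_{>v}=(\omega_{v+1},\dots,\omega_m)$.

A vertex $v\ge0$ is *exposed* if it has a path to $T$, possibly of length zero, on which all vertices after $v$ are open and uncut. This depends only on $\sigma$ and $\omega_{>v}$. Put
$$\mathrm{cost}(\sigma,\omega)=\sum_{v\text{ cut, open and exposed}}c_v\;+\;H(S)\cdot1[0\text{ is exposed}].$$

A *selector* $\Sigma$ assigns a strategy to each complete vector $\omega$.

**Theorem 1 (Correctness).** Consider a workflow with finite value sets and declarations $(q_v,\eta_v)$. Let $0<\gamma\le1$, and open the vertices independently with probabilities $p_v=\min\{1,(1+\gamma)\eta_v\}$. For every selector $\Sigma$,
$$I(S;T)\le\mathbb E\,\mathrm{cost}(\Sigma(\omega),\omega)+\Lambda\,H(\Sigma(\omega)),\qquad\text{where }\Lambda=\frac5\gamma\ln\frac9{\gamma\eta_*}.$$

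*Proof.* Take $\omega$ independent of the run. Let $\pi$ be the distribution of $\Sigma(\omega)$, and put $\theta=\gamma/(4\ln\frac9{\gamma\eta_*})$. Let $P$ be the distribution of $S$, restricted to its support.

*Construction.* For each strategy we define positive functions $u_v(s;x_0,\dots,x_v)$ and $w_v(x_0,\dots,x_v)$, for $v=m,\dots,0$. They also depend on $\omega_{>v}$. Fix $\xi\in(0,1)$ and start with
$$u_m(s;x)=(1-\xi)\frac{\Pr[S=s\mid X_T=x_T]}{P(s)}+\xi,\qquad w_m=1.$$
If $x_T$ has probability zero, put $u_m=1$.

To pass from $v$ to $v-1$, fix $x_{<v}$, and let $W_x$ be the corresponding row of $W_v$. Let $Q_v$ be the mixture of rows from Sect. 4, and put $f_s=u_v(s;x_{<v},\cdot)$. Define
$$\tilde u(s)=\begin{cases}
Q_vf_s&\text{if $v$ is cut},\\
W_xf_s&\text{if $v$ is uncut and }p_v=1,\\
f_s^\circ&\text{if $v$ is uncut and closed},\\
\bigl(W_xf_s-(1-p_v)f_s^\circ\bigr)/p_v&\text{if $v$ is uncut and open, and }p_v<1.
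\end{cases}$$
This is positive by Lemma 2. Set
$$n=\sum_sP(s)\tilde u(s),\qquad u_{v-1}=\tilde u/n,\qquad w_{v-1}=n\cdot W_xw_v(x_{<v},\cdot).$$

The following properties hold by downward induction.

1. $\sum_sP(s)u_v(s;x)=1$ for every $x$.
2. $\mathbb E_\omega w_v(x)=1$ for every $x$.
3. $u_v$ depends on $x_j$ only if $j\in T$, or $j$ is a parent of an exposed, open, uncut vertex larger than $v$.

Property 1 holds by normalization. The decision to cut $v$ does not depend on $\omega_v$, so $\mathbb E_{\omega_v}\tilde u(s)$ is either $Q_vf_s$ for all $s$ or $W_xf_s$ for all $s$. Thus $\mathbb E_{\omega_v}n=1$, which gives Property 2.

For Property 3, if $v$ is not exposed, each $f_s$ is constant and $u_{v-1}=u_v$. If $v$ is cut or closed, the definition of $\tilde u$ does not use the row $W_x$. So new dependence on the parents of $v$ arises only in the permitted case.

*The potential.* Let $C_v$ be the part of the cost due to vertices larger than $v$. For each strategy $\sigma$, put
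$$Z_v^\sigma=\ln u_v(S;X_{\le v})+\ln w_v(X_{\le v})+C_v.$$
Let $\Psi_v=\mathbb E\,\mathrm{sm}_\pi(Z_v)$, with the soft minimum taken over strategies. We claim that $\Psi_v\le\Psi_{v-1}$.

Condition on $X_{<v}$ and $\omega_{>v}$. The factors $n$ cancel, so
$$Z_{v-1}^\sigma=\ln\tilde u(S)+\ln W_xw_v+C_{v-1}.$$

First suppose $p_v=1$. For a strategy under which $v$ is cut and exposed, (1), Jensen's inequality and $q_v\le c_v$ give $\mathbb EZ_v^\sigma\le Z_{v-1}^\sigma$. For every other strategy, Jensen's inequality alone gives this. The claim follows because the soft minimum is concave and increasing.

Now suppose $p_v=(1+\gamma)\eta_v<1$. Let $z_\sigma$ be the value of $Z_{v-1}^\sigma$ when $v$ is closed, and put $Y_\sigma=Z_v^\sigma-z_\sigma$. Then $Y_\sigma$ is dominated by a number $g_\sigma$ such that the value for open $v$ is at least $z_\sigma+\hat g_\sigma$. There are three cases.

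- If $v$ is not exposed, $f_S$ is constant. Use Lemma 2(1) with $g_\sigma=0$.
- If $v$ is exposed and uncut, use Lemma 2(1). The ratio of the open and closed values of $\tilde u(S)$ is exactly $(e^{g_\sigma}+\gamma)/(1+\gamma)$.
- If $v$ is exposed and cut, use Lemma 2(2) with $g_\sigma=c_v$. Opening $v$ adds $c_v\ge\hat g_\sigma$ to the cost.

Apply Lemma 3 with weights proportional to $\pi_\sigma e^{-\theta z_\sigma}$. By (5),
$$\mathbb E\,\mathrm{sm}_\pi(z+Y)\le(1-p_v)\,\mathrm{sm}_\pi(z)+p_v\,\mathrm{sm}_\pi(z+\hat g).$$
This proves the claim.

*The endpoints.* We have $\Psi_m\ge I(S;T)+\ln(1-\xi)$. Keeping only the term of $\Sigma=\Sigma(\omega)$ in the soft minimum gives
$$\Psi_0\le\mathbb E\bigl[\ln u_0^\Sigma(S;S)+\ln w_0^\Sigma(S)+C_0^\Sigma\bigr]+H(\Sigma)/\theta.$$
By Property 2 and Jensen's inequality,
$$\mathbb E\ln w_0^\Sigma(S)\le H(\Sigma)+\mathbb E\ln\sum_\sigma\pi_\sigma w_0^\sigma(S)\le H(\Sigma).$$

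Finally, fix $\omega$. If $0$ is not exposed, $u_0^\Sigma$ does not depend on $x_0$, by Property 3. Property 1 then gives $\mathbb E\ln u_0^\Sigma(S;S)\le0$. If $0$ is exposed, Property 1 still gives $u_0^\Sigma(s;s)\le1/P(s)$, so this expectation is at most $H(S)$.

Since $1+1/\theta\le\Lambda$, letting $\xi\to0$ proves the theorem. □

### 6.2 Percolated Maximum Flow

A constant selector has entropy zero. Letting $\gamma\to0$, we get
$$I(S;T)\le G:=\min_\sigma\mathbb E\,\mathrm{cost}(\sigma,\omega)\le\min\{F,\ rH(S)\},\tag{7}$$
where now $\omega_v\sim\mathrm{Ber}(\eta_v)$. The last inequality follows by cutting a fixed minimum cut, or by cutting nothing.

By dynamic programming, $G=G(T)$, where $G(\emptyset)=0$, $G(\{0\})=H(S)$, and, for $v$ larger than all elements of $V$,
$$G(V\cup\{v\})=G(V)+\min\bigl\{q_v,\ \eta_v\bigl(G(V\cup\mathrm{pa}(v))-G(V)\bigr)\bigr\}.\tag{8}$$
This is the recursion of [14, Theorem 11] for the curves $t\mapsto\min\{q_v,\eta_vt\}$. So (7) recovers the earlier bounds. The improvement comes from nonconstant selectors.

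**Algorithm 1.** Given a workflow, its declarations and $\gamma\in(0,1]$:

1. Build the flow network and compute $F$.
2. Compute $\Phi_\gamma=\mathbb E\,\mathrm{flow}(\omega)$ for independent $\omega_v\sim\mathrm{Ber}(p_v)$.
3. Return the smaller of $F$ and $\bigl(1+\frac\Lambda{c_*}\ln\frac{em}r\bigr)\Phi_\gamma$.

The expectation can be estimated by sampling, with one maximum-flow computation per sample. One may use $\eta_*^d$ in place of $r$.

**Corollary 1.** The output of Algorithm 1 is an upper bound on $I(S;T)$. Moreover,
$$I(S;T)\le(1+\gamma)^d\Bigl(1+\frac\Lambda{c_*}\ln\frac{em}r\Bigr)\Phi.$$

*Proof.* By the max-flow min-cut theorem, there is a set $K=K(\omega)$ of open vertices that meets all open paths from $0$ to $T$ and satisfies $\sum_{v\in K}c_v=\mathrm{flow}(\omega)$. Select the strategy that always cuts exactly this set. Its expected cost is at most $\Phi_\gamma$, and $r\le\mathbb E|K|\le\Phi_\gamma/c_*$.

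Compare the law of $K$ with the distribution on subsets proportional to $(r/m)^{|K|}$. This gives
$$H(K)\le\mathbb E|K|\ln\frac mr+m\ln\Bigl(1+\frac rm\Bigr)\le\mathbb E|K|\ln\frac{em}r.$$
Theorem 1 and (7) now prove the first statement.

For the second, decompose a maximum flow into paths, and retain each open vertex independently with probability $\eta_v/p_v$. Each path survives with probability at least $(1+\gamma)^{-d}$. Hence $\Phi\ge(1+\gamma)^{-d}\Phi_\gamma$. □

### 6.3 Pure Differential Privacy

Corollary 1 is most accurate when the $c_v$ are large. For pure differential privacy, a different argument works equally well for components that output a single bit.

Let $U(\omega)$ be the maximum flow when the arc of $v$ has capacity $\omega_v\ln|\mathcal X_v|$ and every arc may be used in both directions.

**Theorem 2.** Suppose that for every $v$ with $\eta_v<1$, all pairs of rows of $W_v$ satisfy $\varepsilon_v$-differential privacy, where $\eta_v=\tanh^2(\varepsilon_v/2)$. Then, for independent $\omega_v\sim\mathrm{Ber}(\eta_v)$,
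$$I(S;T)\le\mathbb E\,U(\omega).$$
In particular, if the flow network is two-terminal series-parallel and $q_v=\eta_v\ln|\mathcal X_v|$ for all $v$, then $I(S;T)\le\Phi$.

*Proof.* Consider a vertex with $\eta<1$, and let $\nu(z)$ be the distribution proportional to $\min_xW_x(z)$. On its support, the values of $W_x/\nu$ lie within a factor $e^\varepsilon$ of each other. Kantorovich's inequality states that a positive variable $R$ with this property satisfies $\mathbb ER\cdot\mathbb ER^{-1}\le\cosh^2(\varepsilon/2)$. Hence $\chi^2(\nu\|W_x)\le\eta/(1-\eta)$.

Replace the row $W_x$ by $\nu$ when the vertex is closed, and by the signed measure $\nu+(W_x-\nu)/\eta$ when it is open. Applied to a function $f$, this random row has mean $W_xf$. By Cauchy–Schwarz, its variance is
$$\frac{1-\eta}\eta(W_xf-\nu f)^2\le\mathrm{Var}_{W_x}f.$$
Leave the vertices with $\eta=1$ unchanged.

Let $M_\omega$ be the signed kernel from $S$ to $X_T$ obtained by multiplying the new rows and summing over the unobserved values. Summing out the vertices in reverse order shows that, for all $s$ and $f$,
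$$\mathbb E_\omega M_\omega f(s)=\mathbb E[f(X_T)\mid S=s],\qquad\mathbb E_\omega(M_\omega f(s))^2\le\mathbb E[f(X_T)^2\mid S=s].\tag{9}$$

Next, take a minimum undirected cut. Assign the factor of $v$ to the side of $v^{\rm in}$ if $v$ is open, and to the side of $v^{\rm out}$ if it is closed. Assign the index $s$ to the source side and the index $x_T$ to the sink side. Closed factors do not involve their parents, and no infinite arc crosses the cut. So a variable $x_v$ occurs on both sides only if $v$ is open and its arc crosses the cut. For each assignment to these variables, the sum factors into a function of $s$ times a function of $x_T$. Therefore
$$\operatorname{rank}M_\omega\le R_\omega:=e^{U(\omega)}.$$

Let $j(s,t)=\Pr[S=s\mid X_T=t]/P(s)$, with $j=0$ if $t$ has probability zero. Fix $y>0$ and put $f_s(t)=j(s,t)/(j(s,t)+y)$. Define the matrix
$$N_\omega(s,s')=\sqrt{P(s)P(s')}\;M_\omega f_{s'}(s),$$
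and let $a_\omega$ be its trace. The rank bound gives $a_\omega^2\le R_\omega\|N_\omega\|^2$, in the Frobenius norm. If $S'$ is an independent copy of $S$, then (9) and Jensen's inequality give
$$\mathbb Ea_\omega=\mathbb Ef_S(X_T),\qquad\mathbb Ea_\omega^2\le\mathbb Ef_S(X_T)^2,\qquad\mathbb E\|N_\omega\|^2\le\mathbb Ef_{S'}(X_T)^2.$$
Writing $j=j(S,X_T)$, we obtain
$$\begin{aligned}
\mathbb E\frac j{j+y}&=2\,\mathbb Ef_S(X_T)-\mathbb Ef_S(X_T)^2-y\,\mathbb Ef_{S'}(X_T)^2\\
&\le\mathbb E\bigl[2a_\omega-(1+y/R_\omega)a_\omega^2\bigr]\le\mathbb E\frac{R_\omega}{R_\omega+y}.
\end{aligned}$$
Now integrate, using
$$\ln z=\int_0^\infty\Bigl(\frac z{z+y}-\frac1{1+y}\Bigr)\frac{dy}y.$$
The result is $I(S;T)=\mathbb E\ln j\le\mathbb E\ln R_\omega=\mathbb E\,U(\omega)$.

Directed and undirected flows both add under parallel composition and take the minimum under series composition. They therefore agree on series-parallel networks. □

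## 7 Completeness of Algorithm 1

Fix the graph of a workflow and its declarations. Let $L$ be the supremum of $I(S;T)$ over all finite value sets, input distributions and components satisfying them. This is the leakage of one run, with no encoders added.

**Theorem 3 (Completeness).** Let $0<\rho<1$. If
$$c_*\ge\frac1{\rho^2}\max\Bigl\{3m,\ 5d\,\ln\frac{9d}{\rho\eta_*}\,\ln\frac{em}r\Bigr\},$$
then
$$(1-\rho)^2\,\Phi\le L\le e^{2\rho}\,\Phi.$$

Since $\ln(1/r)\le d\ln(1/\eta_*)$ and we may take $d\le m$, the threshold is polynomial in $m$, $1/\rho$ and $\ln(1/\eta_*)$.

*Proof.* The upper bound is Corollary 1 with $\gamma=\rho/d$.

For the lower bound, let $\mathbb F$ be the field of size $2^b$, where $b=\lceil\log_2(m/\rho)\rceil$. Give vertex $v$ a number $n_v=\lfloor(c_v/\ln2-m)/b\rfloor$ of *slots*. Since $(m+b)\ln2\le3m/\rho\le\rho c_v$, we have
$$n_vb\ln2\ge(1-\rho)c_v.\tag{10}$$

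Let $S$ consist of $\sum_vn_v$ independent uniform field elements. With probability $1-\eta_v$, vertex $v$ is closed and outputs $\bot$. Otherwise it outputs:

- an $m$-bit header, encoding the union of $\{v\}$ and the headers it received;
- in each slot, a fixed linear combination of the field elements of its parents, with erased elements read as zero.

There are at most $e^{c_v}$ outputs other than $\bot$, and erasure is independent of the input. So the vertex satisfies its declaration.

To choose the coefficients, first draw them independently and uniformly. Fix $\omega$, and let $k$ be the maximum flow with capacities $\omega_vn_v$. Decompose an integral maximum flow into $k$ paths. Give each path its own coordinate of $S$ and its own slot at each of its vertices. Each path initially carries its coordinate, so the $k$ carried linear forms have rank $k$.

Advance the paths one slot at a time, in topological order. A step replaces a form $\varphi$ by $\alpha\varphi+\varphi'$, where $\alpha$ is uniform and independent of $\varphi'$ and of the current forms. If $\varphi$ is in the span of the other forms, the rank cannot drop. Otherwise it drops, by one, for at most one value of $\alpha$. There are at most $km$ steps. The forms seen at $T$ thus have expected rank at least $k(1-m/|\mathbb F|)\ge(1-\rho)k$.

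Fix coefficients for which this inequality holds on average over $\omega$. The headers and erasures seen at $T$ are independent of $S$, and they determine the observed linear forms. By (10),
$$I(S;T)\ge(1-\rho)\,b\ln2\cdot\mathbb Ek\ge(1-\rho)^2\Phi.$$

In a workflow, wires only copy values. We therefore move the deterministic map of each wire into the component that feeds it. This is postprocessing, so it preserves the declarations. For input wires, we take their new values as the sensitive input, which does not decrease the leakage. □

Every component in this construction is $(0,\eta_v)$-differentially private. Theorem 3 therefore also holds if contraction is declared in that stronger form.

## 8 Examples

**The Example of [13].** In [13, Sect. 11], with both inputs sensitive, components $A,B,D$ have $\varepsilon=0.4$ and $C$ has $\varepsilon=0.2$. The reported bound is $0.114$ bits. Cutting $A$ and $B$ costs $\eta_Dq_B+\eta_D\eta_Cq_A<0.0045$ bits in expectation. This gain is already available from $G$. The next two examples improve on $G$.

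**Noise Before a Bottleneck.** Take a chain of $k$ components with contraction coefficient $\eta\le1/2$, for instance approximately differentially private ones. Let each output $R$ nats, so that $q_v=\eta R$. Append a component with declaration $(b,1)$. If $R$ and $H(S)$ are at least $b\eta^{-k}$, then (8) gives $F=G=b$.

In Theorem 1, take $\gamma=1/k$. Cut the last component if all the others are open, and otherwise cut nothing. The first case has probability $t\in[\eta^k,e\eta^k]$, and the selector has entropy at most $t\ln(e/t)$. Hence
$$I(S;T)\le e\,\eta^k\Bigl(b+5k\ln\frac{9k}\eta\Bigl(1+k\ln\frac1\eta\Bigr)\Bigr).$$
For fixed $b$ and $\eta$, this decays exponentially in $k$, while $F$ and $G$ stay constant.

**An Aggregation Tree.** Take a complete binary tree with $k$ levels of components. The leaves read $S$, every other component reads the two below it, and the adversary reads the root. Each component outputs one bit and is $\varepsilon$-differentially private, with $\tanh^2(\varepsilon/2)=1/2$ and $q=\frac12\ln2$. For large $H(S)$, (8) gives $F=G=q$.

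The percolation probabilities satisfy $r_0=1$ and $r_{i+1}=r_i-r_i^2/2$, so $r_k\le2/(k+2)$. The network is series-parallel, and Theorem 2 gives $I(S;T)\le2\ln2/(k+2)$. Only pure differential privacy and data sizes are used here, and both can be declared in [13].

**Some Loss Is Necessary.** The inequality $I(S;T)\le\Phi$ fails for general declarations. Let $S$ be a uniform bit, and let the first component output $\mathrm{Ber}(a+\Delta S)$. Its contraction coefficient is at most the squared Hellinger distance between its rows [12], so we may take $\eta_1\sim\Delta^2/(4a(1-a))$ as $\Delta\to0$.

Let the second component keep a $1$ with probability $\beta$, and otherwise output $0$. Its capacity is $q_2\sim\beta/e$ as $\beta\to0$. With $\eta_2=1$, we have $\Phi\le\eta_1q_2$. However, $I(S;T)\sim\beta\Delta^2/(8a)$. The ratio $I(S;T)/(\eta_1q_2)$ tends to $e(1-a)/2$, which exceeds $1$ for $a=1/10$.

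## 9 Conclusion

We have strengthened the maximum-flow analysis of workflows by letting the cut depend on random failures of the components. When the ratios of capacity to contraction are polynomially large, the resulting expected flow determines the worst-case leakage of one run up to a factor close to one. For smaller ratios the upper bounds remain valid, but we do not have a matching lower bound. We also leave open whether Theorem 2 holds with directed flows in every workflow.
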